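# Efficient drift estimation for rough processes with small noise: arbitrary sampling rates and unknown roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic Volterra equation with a kernel of order $u^{\alpha-1}$, $\alpha\in(1/2,1)$, and noise level $\varepsilon\to0$ is sampled at $n$ times with mesh $h$. Gloter and Yoshida estimate its drift parameter efficiently when the kernel is known and $h=o(\varepsilon^{1/\alpha^2})$. We construct an estimator with the same limit whose only sampling requirement is $h\to0$. The grid is arbitrary and the convergence holds in every $L^p$. For the fractional kernel with unknown $\alpha$ and a regular grid, we find the local asymptotic minimax bound for the drift and attain it. The bound depends on the limit of $n\varepsilon^2\log^2n$. Apart from an orthogonal case, ignorance of $\alpha$ costs nothing if and only if this limit is infinite.

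## 1 Introduction

Stochastic Volterra equations are a standard way of giving memory to a random dynamical system. We study the $d$-dimensional equation
$$X_t=x_0+\int_0^tK(t-s)b(X_s,\theta)\,ds+\varepsilon\int_0^tK(t-s)a(X_s)\,dB_s,\qquad t\in[0,T].\tag{1}$$
The basic kernel is $K_\alpha(u)=u^{\alpha-1}/\Gamma(\alpha)$ with $1/2<\alpha<1$, for which (1) is a Caputo equation of order $\alpha$. The paths then have Hölder regularity just below $\alpha-1/2$, a feature used in volatility modelling [1]. Our problem is to estimate $\theta$ from $n$ observations with mesh $h$, when $T$ is fixed and $\varepsilon\to0$.

For diffusions, where $K=1$, continuous observation is treated in [13]. Discrete observation is treated in [8, 16] under conditions linking $h$ to $\varepsilon$. Guy, Larédo and Vergu [11] removed these conditions by linearizing around the deterministic path, with a contrast built on the Markov structure. For equations with memory, see [15] for small fractional noise with known Hurst index, and [2] for the ergodic Volterra Ornstein–Uhlenbeck process.

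The closest works are those of Gloter and Yoshida. In [9] they study a trajectory fitting estimator for (1), which is not efficient in general. In [10, Theorem 4.2] they obtain an efficient quasi-likelihood estimator by reconstructing the driving semimartingale. To our knowledge this is the best available result for discrete observations of (1). It requires a known kernel, a regular grid, a subsampling parameter, and $h=o(\varepsilon^{1/\alpha^2})$. For very rough paths the last condition is close to $h=o(\varepsilon^4)$.

We improve that theorem in two ways. First, Theorem 4.1 obtains the same limit, with a different estimator, as soon as $h\to0$, however slowly. The grid may be irregular, there is no tuning parameter, and all moments converge.

Second, we let $K=K_\alpha$ with $\alpha$ unknown, and take a regular grid. The optimal asymptotic covariance for $\theta$ is then $I_\kappa^{-1}$, where
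$$I_\kappa=I-\frac{jj^\top}{m+\kappa},\qquad \kappa=\lim 2dn\varepsilon^2\log^2n\in[0,\infty].\tag{2}$$
Here $I=I_\infty$ is the Fisher information for a continuous record with known kernel, and $j$ and $m$ are explicit. Theorem 4.2 gives an estimator with this covariance, and Theorem 4.3 gives the matching lower bound.

Several ingredients are borrowed. Centering at the deterministic path comes from [11], the preliminary estimator from [9], and kernel inversion from [1, 10]. One-step correction and rounding of a preliminary estimator are devices of Le Cam. The rate $\sqrt n\log n$ for a Hurst index with known scale is familiar for self-similar Gaussian noises [3, 7].

Two further steps are needed. We move the inverse kernel from the data to a deterministic weight, which makes the efficient score continuous for the uniform norm. We also bound the total variation distance between the whole sample and its Gaussian linearization by $C\varepsilon\sqrt{n\log(1/\varepsilon)}$. For a single time in dimension one, a bound of order $\varepsilon$ is due to Dung and Hang [5].

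Section 2 describes the model. Section 3 contains the inversion and approximation results, and Section 4 applies them to estimation. Section 5 works out an example. Two technical lemmas are proved in the Appendix.

## 2 Model

Let $B$ be an $r$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Let $\Theta\subset\mathbb R^q$ be compact and convex. We write
$$k*f(t)=\int_0^tk(t-s)f_s\,ds,\qquad k*dM(t)=\int_0^tk(t-s)\,dM_s.$$
The norm of $L^p([0,T])$ is $\|\cdot\|_p$, and a dot denotes a time derivative. The kernels $K_\beta$ are defined for all $\beta>0$, and $K_\beta*K_{\beta'}=K_{\beta+\beta'}$.

The unknown parameter $\vartheta$ ranges over a set $\Xi$. There are two settings.

- **(K) Known kernel.** Here $\vartheta=\theta$ and $\Xi=\Theta$. The kernel is $C^1$ on $(0,T]$, with $|K(u)|+u|\dot K(u)|\le cu^{\alpha-1}$ for some $\alpha\in(1/2,1)$. There is $L\in L^1([0,T])$ with $L*K=1$.
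- **(U) Unknown roughness.** Here $\vartheta=(\theta,\alpha)$ and $\Xi=\Theta\times[\alpha_-,\alpha_+]$, with $1/2<\alpha_-<\alpha_+<1$. We take $K=K_\alpha$ and $L=K_{1-\alpha}$.

Fix an interior point $\vartheta^\star$ of $\Xi$. An index $\star$ means evaluation at $\vartheta^\star$. Let $\mathcal V$ be a closed ball centered at $\vartheta^\star$, contained in the interior of $\Xi$, with diameter $\delta_0$ as small as needed. In setting (U) we require $4\delta_0<2\alpha_--1$. Constants do not depend on $\varepsilon$, on the grid, or on parameters in $\mathcal V$.

**A1.** The functions $a:\mathbb R^d\to\mathbb R^{d\times r}$ and $b:\mathbb R^d\times\Theta\to\mathbb R^d$ are continuous, and Lipschitz in $x$ uniformly in $\theta$. The function $b$ is $C^2$ on $\mathbb R^d\times\mathring\Theta$.

Under A1, equation (1) has a unique continuous solution $X^{\varepsilon,\vartheta}$, with moments of all orders bounded on $[0,T]$; see [18] and [10, Section 2]. Let $x^\vartheta$ be the solution for $\varepsilon=0$, and put
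$$b^\vartheta_t=b(x^\vartheta_t,\theta),\quad A^\vartheta_t=\partial_xb(x^\vartheta_t,\theta),\quad a^\vartheta_t=a(x^\vartheta_t),\quad V^{\varepsilon,\vartheta}=\varepsilon^{-1}(X^{\varepsilon,\vartheta}-x^\vartheta).$$
The Gaussian linearization $U^\vartheta$, also denoted $V^{0,\vartheta}$, solves
$$U^\vartheta=K*(A^\vartheta U^\vartheta)+K*(a^\vartheta dB).\tag{3}$$
For $f\in L^2$, let $\mathcal R_\vartheta f$ be the solution $y$ of $y=K*(A^\vartheta y+f)$. The Neumann series gives a kernel with $|\Phi_\vartheta(t,s)|\le C(t-s)^{\alpha-1}$ such that
$$\mathcal R_\vartheta f(t)=\int_0^t\Phi_\vartheta(t,s)f_s\,ds,\qquad U^\vartheta_t=\int_0^t\Phi_\vartheta(t,s)a^\vartheta_s\,dB_s.\tag{4}$$
In particular $\mathcal R_\vartheta f$ is continuous, vanishes at $0$, and satisfies $\|\mathcal R_\vartheta f\|_\infty\le C\|f\|_2$.

As in [10], the estimator uses a weight $H$.

**A2.** The map $H$ is locally Lipschitz from $\mathbb R^d$ to the symmetric positive definite $d\times d$ matrices.

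Efficiency is obtained with the following choice, which satisfies A2.

**A3.** The matrix $aa^\top(x)$ is invertible for every $x$, and $H=(aa^\top)^{-1}$.

Let $\lambda(t)=\log t-\Gamma'(1)$, which is the derivative of $K_\beta(t)$ in $\beta$ at $\beta=1$. For absolutely continuous $f$, put $\Lambda f=\lambda f_0+\lambda*\dot f$. By Lemma 6.1 this applies to $b^\vartheta$. Define
$$S^\vartheta_t=\partial_\theta b(x^\vartheta_t,\theta)\ \text{ in (K)},\qquad S^\vartheta_t=\big(\partial_\theta b(x^\vartheta_t,\theta),\ \Lambda b^\vartheta(t)\big)\ \text{ in (U)},\tag{5}$$
$$J^\vartheta_t=(S^\vartheta_t)^\top H(x^\vartheta_t),\qquad \mathcal I(\vartheta)=\int_0^TJ^\vartheta_tS^\vartheta_t\,dt,\qquad \mathcal G=\int_0^TJ^\star_ta^\star_t\,dB_t.\tag{6}$$
We write $\mathcal I=\mathcal I(\vartheta^\star)$ and
$$I=\int_0^T\partial_\theta b(x^\star_t,\theta^\star)^\top H(x^\star_t)\,\partial_\theta b(x^\star_t,\theta^\star)\,dt.$$
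In setting (K), $\mathcal I=I$. In setting (U), the block form $\mathcal I=\begin{pmatrix}I&j\\ j^\top&m\end{pmatrix}$ defines $j$ and $m$ in (2). Under A3, $\mathcal G$ has law $\mathcal N(0,\mathcal I)$.

The observation times $0=t_0<\dots<t_n\le T$ are deterministic. The mesh $h$ is the largest of the numbers $t_{i+1}-t_i$ and $T-t_n$. For a path $y$, let $y^{(h)}_t$ be its value at the last observation time not exceeding $t$. Let $\mathbf y=(y_{t_1},\dots,y_{t_n})\in\mathbb R^N$, where $N=nd$. The grid is *regular* if $t_i=ih$ and $h=T/n$.

## 3 Inversion of the rough operator and Gaussian approximation

### 3.1 Main results

For interior $\vartheta$, extend $J=J^\vartheta$ by zero on $(T,\infty)$ and set
$$\phi_t=L(T-t)J_T-\int_t^TL(u-t)\dot J_u\,du\quad\text{in (K)},$$
$$\phi_t=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{J_t-J_{t+\eta}}{\eta^{1+\alpha}}\,d\eta\quad\text{in (U)}.$$
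For a bounded measurable path $y$, define
$$\ell_\vartheta(y)=\int_0^T(\phi_t-J_tA^\vartheta_t)\,y_t\,dt.\tag{7}$$

**Proposition 3.1.** *Assume A1 and A2, and let $\vartheta\in\mathcal V$.*

1. *We have $|\ell_\vartheta(y)|\le C\|y\|_\infty$.*
2. *For $f\in L^2$, $\ell_\vartheta(\mathcal R_\vartheta f)=\int_0^TJ^\vartheta_tf_t\,dt$. Moreover $\ell_\star(U^\star)=\mathcal G$.*
3. *If $y$ is continuous and $y_0=0$, then $\vartheta\mapsto\ell_\vartheta(y)$ is continuous on $\mathcal V$.*

The next two results are needed only for efficiency with unknown roughness. We write $d_{TV}$ for the total variation distance between the laws of two random vectors.

**Theorem 3.2.** *In setting (U), assume A1 and A3, and let the grid be regular. For all $n\ge1$, $\varepsilon\in(0,1/2]$ and $\vartheta\in\mathcal V$,*
$$d_{TV}(\mathbf V^{\varepsilon,\vartheta},\mathbf U^\vartheta)\le C\varepsilon\sqrt{n\log(1/\varepsilon)}.$$

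Let $\Sigma_\vartheta$ be the covariance matrix of $\mathbf U^\vartheta$, and put $|y|_\vartheta=(\mathbf y^\top\Sigma_\vartheta^{-1}\mathbf y)^{1/2}$. The following proposition shows that a small change of $\alpha$ acts on the sampled noise mainly as a change of scale.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, let $h\le1$. Then $\Sigma_\vartheta$ is invertible and*
$$|\mathcal R_\vartheta f|_\vartheta\le C\|f\|_2.\tag{8}$$
*For $\varepsilon\in[0,1]$, $\vartheta,\vartheta'\in\mathcal V$ and $\delta=\alpha'-\alpha$,*
$$\mathbb E\,\big|h^{-\delta}V^{\varepsilon,\vartheta'}-U^\vartheta\big|_\vartheta^2\le Cn\,(\varepsilon+|\vartheta'-\vartheta|)^2.\tag{9}$$

In the proofs we omit the indices $\varepsilon$ and $\vartheta$ when they are fixed.

### 3.2 Representation of the score as a weighted integral

We prove Proposition 3.1. If $y$ is Lipschitz and vanishes on $(-\infty,0]$, Fubini's theorem gives Marchaud's formula
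$$K_{1-\alpha}*\dot y(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{y_t-y_{t-\eta}}{\eta^{1+\alpha}}\,d\eta.\tag{10}$$
We first show that
$$\|\phi\|_1\le C,\qquad \int_0^T\phi_t\,(K*f)(t)\,dt=\int_0^TJ_tf_t\,dt\quad\text{for }f\in L^2.\tag{11}$$

In setting (K), Lemma 6.1 shows that $J$ is absolutely continuous with $|\dot J_t|\le Ct^{\alpha-1}$. This bounds $\|\phi\|_1$. Since $K*L=1$,
$$\int_s^TK(t-s)\phi_t\,dt=J_T-\int_s^T\dot J_u\,du=J_s$$
for almost every $s$, which gives the identity in (11).

In setting (U), $\Lambda b^\vartheta$ is the convolution of $\lambda\mathbf 1_{(0,T]}$ with a measure of bounded total variation. Translating $\lambda\mathbf 1_{(0,T]}$ by $\eta\le T$ changes it by at most $C\eta\log(eT/\eta)$ in $L^1(\mathbb R)$. Also $|\Lambda b^\vartheta(t)|\le C(1+|\log t|)$, because $\lambda$ and $\dot b^\vartheta$ are in $L^2$. The other factors of $J$ are bounded and have derivatives bounded by $Ct^{\alpha-1}$. Hence
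$$\int_0^T|J_{t+\eta}-J_t|\,dt\le C\eta\log(eT/\eta)\qquad(\eta\le T),$$
and the left side is bounded for $\eta>T$. Since $\alpha<1$, this gives $\|\phi\|_1\le C$.

For $f\in C_c^\infty(0,T)$ and $y=K_\alpha*f$, the left side of (10) equals $f_t$. Multiply (10) by $J_t$, integrate, and use $\int_0^TJ_ty_{t-\eta}\,dt=\int_0^TJ_{t+\eta}y_t\,dt$. This gives (11) for such $f$, and then for all $f\in L^2$ by density.

Point 1 follows from (11). If $y=\mathcal Rf=K*(Ay+f)$, then (11) gives $\int\phi y=\int J(Ay+f)$, which is the first identity of point 2. Equivalently,
$$\int_s^T(\phi_t-J_tA_t)\Phi(t,s)\,dt=J_s\quad\text{for almost every }s.$$
The second identity follows from (4) and the stochastic Fubini theorem. That theorem applies because $\phi-JA\in L^1$ and $\sup_t\|\Phi(t,\cdot)\|_2<\infty$.

If $y$ is $C^1$ and $y_0=0$, then $y=\mathcal R_\vartheta(L*\dot y-A^\vartheta y)$. Thus $\ell_\vartheta(y)=\int J^\vartheta(L*\dot y-A^\vartheta y)$, which is continuous in $\vartheta$ by Lemma 6.1. Point 3 follows from point 1 by uniform approximation. ∎

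### 3.3 Proof of Theorem 3.2

We may assume $n\le\varepsilon^{-2}$, since the bound is trivial otherwise. Put $\gamma=\alpha-1/2\in(0,1/2)$.

We first truncate $a$. Let $\pi$ be the projection onto the ball of radius $1+\sup_{\vartheta}\|x^\vartheta\|_\infty$ centered at $0$, and replace $a$ by $a\circ\pi$. This leaves $U$ unchanged. By uniqueness up to the exit time, it changes $X$ only on $\{\varepsilon\|V\|_\infty\ge1\}$, an event of probability at most $C\varepsilon$ by Lemma 6.2. We may therefore assume that $a$ is bounded and $aa^\top\ge c\,\mathrm{Id}$.

For $s\in[t_{i-1},t_i)$ let $\tau(s)=t_i-s$. For $0<\eta\le h$ let $W=\{s:\tau(s)\le\eta\}$. This set has measure $n\eta$.

The first lemma adds a drift to the Gaussian equation so that its solution nearly agrees with $V$ at the observation times. Comparing laws through such a control is in the spirit of generalized couplings [12].

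**Lemma 3.4.** *For $0<\eta\le h$ there is a process $\tilde U$ such that*
$$\mathbb E|\mathbf V-\tilde{\mathbf U}|^2\le Cn(n\eta)^{2\gamma},\qquad d_{TV}(\tilde{\mathbf U},\mathbf U)\le C\varepsilon\sqrt{n\log(eh/\eta)}.$$

*Proof.* Let $k(u)=uK_\alpha(1)$ on $[0,1]$ and $k(u)=K_\alpha(u)$ for $u\ge1$. On $(0,\infty)$ we have $\dot k\in L^1\cap L^2$ and $K_{1-\alpha}\in L^1+L^2$. By Young's inequality, $g=K_{1-\alpha}*\dot k$ belongs to $L^2(0,\infty)$. Also $K_\alpha*g=k$. By scaling, $g_\tau(u)=\tau^{-1}g(u/\tau)$ satisfies
$$\int_0^\infty g_\tau^2\le C/\tau,\qquad K*g_\tau(u)=K(u)\quad\text{for }u\ge\tau.$$

Write $V=K*(AV+f)+K*((a^\vartheta+F)\,dB)$, where
$$f_s=\varepsilon^{-1}\big(b(X_s,\theta)-b^\vartheta_s\big)-A_sV_s,\qquad F_s=a(X_s)-a^\vartheta_s.$$
We have $|f_s|\le C\varepsilon|V_s|^2$ and $|F_s|\le C\varepsilon|V_s|$. By Lemma 6.2, both have second moment at most $C\varepsilon^2$. Take a progressively measurable version of
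$$\Psi_t=\int_0^tg_{\tau(s)}(t-s)\mathbf 1_{W^c}(s)F_s\,dB_s,$$
which is defined for almost every $t$. The Itô isometry gives
$$\mathbb E\|\Psi\|_2^2\le C\varepsilon^2\int_{W^c}\frac{ds}{\tau(s)}=C\varepsilon^2n\log(h/\eta).$$

Set $D=K*(F\,dB)-K*\Psi$ and $\tilde U=V-D$. For $s<t_i$ we have $t_i-s\ge\tau(s)$. The stochastic Fubini theorem therefore gives
$$D_{t_i}=\int_0^{t_i}K(t_i-s)\mathbf 1_W(s)F_s\,dB_s.$$
Since $K$ is decreasing, $\mathbb E|D_{t_i}|^2\le C\int_0^{n\eta}K^2\le C(n\eta)^{2\gamma}$. This proves the first bound.

Next put $v=(a^\vartheta)^\top H(x^\vartheta)(AD+f+\Psi)$, so that $\mathbb E\|v\|_2^2\le C\varepsilon^2n\log(eh/\eta)$. We have $\tilde U=K*(A\tilde U+a^\vartheta v)+K*(a^\vartheta dB)$, and hence
$$\tilde U_t=\int_0^t\Phi(t,s)a^\vartheta_s\,(dB_s+v_s\,ds).$$
Thus $\tilde{\mathbf U}$ is the same measurable function of $B+\int v$ as $\mathbf U$ is of $B$. For adapted $v$, the law of $B+\int v$ has relative entropy at most $\frac12\mathbb E\|v\|_2^2$ with respect to Wiener measure [14, Proposition 1]. Pinsker's inequality gives the second bound. ∎

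To pass from near agreement to a total variation bound, we need some regularity of the law of the sample. We adapt the method of [4, 6] to $n$ times at once, using the elementary bound
$$d_{TV}\big(\mathcal N(y,\Sigma),\mathcal N(y',\Sigma)\big)\le|\Sigma^{-1/2}(y-y')|.\tag{12}$$
Put $\bar\gamma=\min(2\gamma,1/2)$ and $\nu=(\bar\gamma-\gamma)/(\bar\gamma+\gamma)\in(0,1)$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$, independent of everything else.

**Lemma 3.5.** *For $Y=V$ or $Y=U$, and $0<\sigma\le\min(h,1)$,*
$$d_{TV}(\mathbf Y,\mathbf Y+\sigma\zeta)\le Cn^{3/2}\sigma^\nu.$$

*Proof.* In both cases $Y=K*\big(f(s,Y_s)\,ds+F(s,Y_s)\,dB_s\big)$, with $f$ and $F$ Lipschitz in space and $f(s,0)=0$. The function $F$ is bounded, uniformly elliptic and $\alpha$-Hölder in time. All these bounds are uniform in $\varepsilon$ and $\vartheta$.

For $\eta\le h$, let $Y^\eta$ solve the same equation with $dB$ replaced by $\mathbf 1_{W^c}dB$. As in the proof of Lemma 6.2, $\mathbb E|Y^\eta_t-Y^\eta_s|^2\le C|t-s|^{2\gamma}$. Define
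$$G_i=Y^\eta_{t_i}+F(t_i-\eta,Y^\eta_{t_i-\eta})\int_{t_i-\eta}^{t_i}K(t_i-s)\,dB_s.$$
The process $Y^\eta$ is a function of $\int\mathbf 1_{W^c}dB$. The $n$ Wiener integrals above are therefore independent of $Y^\eta$, and they are independent of each other. Given $Y^\eta$, the vector $G=(G_i)_{i\le n}$ is Gaussian with covariance at least $c\eta^{2\gamma}\mathrm{Id}$.

The function $\mathcal E(t)=\mathbb E|Y_t-Y^\eta_t|^2$ satisfies $\mathcal E\le CK_{2\gamma}*(\mathbf 1_W+\mathcal E)$. By Gronwall's inequality (20), $\mathcal E\le CK_{2\gamma}*\mathbf 1_W$. Now $Y_{t_i}-G_i$ is the sum of the three terms
$$\int_0^{t_i}K(t_i-s)\Big[\big(f(s,Y_s)-f(s,Y^\eta_s)\big)ds+\big(F(s,Y_s)-F(s,Y^\eta_s)\big)dB_s\Big],$$
$$\int_0^{t_{i-1}}K(t_i-s)\mathbf 1_W(s)F(s,Y^\eta_s)\,dB_s,$$
$$\int_{t_i-\eta}^{t_i}K(t_i-s)\big(F(s,Y^\eta_s)-F(t_i-\eta,Y^\eta_{t_i-\eta})\big)\,dB_s.$$
The first has second moment at most $CK_{4\gamma}*\mathbf 1_W(t_i)\le C(n\eta)^{2\bar\gamma}$. For the second the bound is $Ch^{2\gamma-1}n\eta\le Cn^2\eta$, and for the third it is $C\eta^{4\gamma}$. Hence $\mathbb E|\mathbf Y-G|\le Cn^{3/2}\eta^{\bar\gamma}$.

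Apply (12), first conditionally on $(\mathbf Y,G)$ and then conditionally on $(Y^\eta,\zeta)$. This gives
$$d_{TV}(\mathbf Y+\sigma\zeta,G+\sigma\zeta)\le Cn^{3/2}\eta^{\bar\gamma}/\sigma,\qquad d_{TV}(G+\sigma\zeta,G)\le C\sqrt n\,\sigma\eta^{-\gamma}.$$
The same bounds hold with $\sigma/2$ in place of $\sigma$. Choose $\eta=\sigma^{2/(\gamma+\bar\gamma)}$, which is at most $\sigma\le h$. We obtain
$$d_{TV}(\mathbf Y+\sigma\zeta,\mathbf Y+\sigma\zeta/2)\le Cn^{3/2}\sigma^\nu.$$
Sum this inequality over $\sigma,\sigma/2,\sigma/4,\dots$. The lemma follows because total variation is lower semicontinuous under weak convergence. ∎

We now finish the proof of the theorem. Compare in turn $\mathbf V$, $\mathbf V+\sigma\zeta$, $\tilde{\mathbf U}+\sigma\zeta$, $\mathbf U+\sigma\zeta$ and $\mathbf U$. The two lemmas and (12) give
$$d_{TV}(\mathbf V,\mathbf U)\le Cn^{3/2}\sigma^\nu+C\sqrt n\,(n\eta)^\gamma/\sigma+C\varepsilon\sqrt{n\log(eh/\eta)}.$$
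Take $\sigma=\min(T,1)\,\varepsilon^{4/\nu}$ and $\eta=h(\varepsilon^2\sigma)^{1/\gamma}$. Since $n\le\varepsilon^{-2}$, these values are admissible and the first two terms are at most $C\varepsilon$. Finally $\log(eh/\eta)\le C\log(1/\varepsilon)$, because $\gamma$ and $\nu$ are bounded below on $\mathcal V$. ∎

### 3.4 Proof of Proposition 3.3

Given $\mathbf y\in\mathbb R^N$, let $y$ be its piecewise linear interpolation with $y_0=0$. Then $\|y\|_2\le h^{1/2}|\mathbf y|$ and $\|\dot y\|_2\le2h^{-1/2}|\mathbf y|$. We have $y=K_\alpha*g$ with $g=K_{1-\alpha}*\dot y$, and (10) gives
$$\|g\|_2\le C\int_0^\infty\min\big(\eta\|\dot y\|_2,\,2\|y\|_2\big)\eta^{-1-\alpha}\,d\eta\le Ch^{1/2-\alpha}|\mathbf y|.$$

For every $g\in L^2$ we have $K_\alpha*g=\mathcal R(g-A\,(K_\alpha*g))$. Together with A3, this shows that the map $\mathcal Tv=(\mathcal R(a^\vartheta v)(t_i))_{i\le n}$ sends $L^2$ onto $\mathbb R^N$. So $\Sigma_\vartheta=\mathcal T\mathcal T^\top$ is invertible. Since $\mathcal T^\top\Sigma_\vartheta^{-1}\mathcal T$ is an orthogonal projection, $|\mathcal R(a^\vartheta v)|_\vartheta\le\|v\|_2$. This proves (8). It also shows that, for every $g\in L^2$ and every path $y$,
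$$|K_\alpha*g|_\vartheta\le C\|g\|_2,\qquad |y|_\vartheta\le Ch^{1/2-\alpha}|\mathbf y|.\tag{13}$$

Now let $k$ be either $K_\alpha$ or $h^{-\delta}K_{\alpha'}-K_\alpha$. Its Laplace transform is $z^{-\alpha}\psi(hz)$, where $\psi(z)=1$ or $\psi(z)=z^{-\delta}-1$ respectively. As $|\delta|<1/2$, the function $\psi(hz)/(1+hz)$ lies in the Hardy space $H^2$ of $\{\operatorname{Re}z>1\}$. By the Paley–Wiener theorem it is the Laplace transform of a function $g$ on $(0,\infty)$.

The remainder $\tilde k=k-K_\alpha*g$ has transform $h^\alpha(hz)^{1-\alpha}\psi(hz)/(1+hz)$. Plancherel's identity on $\operatorname{Re}z=1$ gives
$$\|g\|_2^2+h^{-2\alpha}\|\tilde k\|_2^2\le\frac Ch\int_{\mathbb R}\frac{|\psi(h+i\omega)|^2}{(1+|\omega|)^{2\alpha}}\,d\omega.\tag{14}$$
For the first choice of $k$, the right side is at most $Cn$. For the second, use $|\psi(z)|\le C|\delta|(|z|^{2\delta_0}+|z|^{-2\delta_0})$ on $\operatorname{Re}z>0$. Since $4\delta_0<2\alpha_--1$, the right side is then at most $Cn\delta^2$.

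Let $M$ be an Itô process, and let $[M]_2$ be the norm defined in the Appendix. By the stochastic Fubini theorem, $k*dM=K_\alpha*(g*dM)+\tilde k*dM$. Hence (13) and (21) give
$$\begin{aligned}\mathbb E|k*dM|_\vartheta^2&\le C\,\mathbb E\|g*dM\|_2^2+Ch^{1-2\alpha}\sum_{i=1}^n\mathbb E|\tilde k*dM(t_i)|^2\\&\le C\big(\|g\|_2^2+h^{-2\alpha}\|\tilde k\|_2^2\big)[M]_2^2.\end{aligned}$$
With the notation of Lemma 6.2,
$$h^{-\delta}V^{\varepsilon,\vartheta'}-U^\vartheta=(h^{-\delta}K_{\alpha'}-K_\alpha)*dM^{\varepsilon,\vartheta'}+K_\alpha*d(M^{\varepsilon,\vartheta'}-M^{0,\vartheta}).$$
Applying the last estimate to both terms and using that lemma proves (9). ∎

## 4 Statistical application

From now on $\varepsilon\to0$, and the grid depends on $\varepsilon$ in any way such that $h\to0$. We observe $X=X^{\varepsilon,\vartheta_\varepsilon}$ on the grid, where $\vartheta_\varepsilon=\vartheta^\star+O(\varepsilon)$ is deterministic. The main case is $\vartheta_\varepsilon=\vartheta^\star$. Local alternatives are included so that the results can be compared with a minimax bound.

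**A4.** The matrix $I$ is invertible, and $\int_0^T|b(x^\star_t,\theta)-b(x^\star_t,\theta^\star)|^2dt>0$ for $\theta\ne\theta^\star$. In setting (U) we also assume $b(x_0,\theta^\star)\ne0$.

The first two conditions are those of [10]. The last one says that $x^\star$ is not constant.

Let $\tilde\vartheta$ be a measurable minimizer over $\Xi$ of $\|(X-x^\vartheta)^{(h)}\|_2$. With $\pi_\Xi$ the projection onto $\Xi$, define
$$\hat\vartheta=\pi_\Xi\Big(\tilde\vartheta+\mathcal I(\tilde\vartheta)^{-1}\ell_{\tilde\vartheta}\big((X-x^{\tilde\vartheta})^{(h)}\big)\Big).\tag{15}$$
The correction is a weighted sum of the residuals $X_{t_i}-x^{\tilde\vartheta}_{t_i}$. We set $\hat\vartheta=\tilde\vartheta$ if $\tilde\vartheta$ lies on the boundary or $\mathcal I(\tilde\vartheta)$ is singular.

In setting (U), the size of the residuals carries further information on $\alpha$. Suppose that A3 holds and the grid is regular. Let $\vartheta^\circ=(\theta^\circ,\alpha^\circ)$ be a point of $\varepsilon\mathbb Z^{q+1}$ nearest to $\hat\vartheta$, and put
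$$\bar\alpha=\alpha^\circ+\frac1{\log h}\log\frac{|X-x^{\vartheta^\circ}|_{\vartheta^\circ}}{\varepsilon\sqrt N},\qquad\kappa_\varepsilon=2N\varepsilon^2\log^2h.\tag{16}$$
Let $\mathsf e$ be the last basis vector of $\mathbb R^{q+1}$. We combine the two estimators by
$$\check\vartheta=(\check\theta,\check\alpha)=\big(\mathcal I(\hat\vartheta)+\kappa_\varepsilon\mathsf e\mathsf e^\top\big)^{-1}\big(\mathcal I(\hat\vartheta)\hat\vartheta+\kappa_\varepsilon\bar\alpha\,\mathsf e\big).\tag{17}$$
Where these expressions are undefined, we set $\check\vartheta=\hat\vartheta$.

### 4.1 Statistical results

**Theorem 4.1.** *In setting (K) or (U), assume A1, A2 and A4. Then $\mathcal I$ is invertible. For arbitrary grids with $h\to0$ and every $p\ge1$,*
$$\varepsilon^{-1}(\hat\vartheta-\vartheta_\varepsilon)\longrightarrow\mathcal I^{-1}\mathcal G\quad\text{in }L^p(\Omega).$$

**Theorem 4.2.** *In setting (U), assume A1, A3 and A4. Let the grid be regular, with $n\to\infty$ and $\kappa_\varepsilon\to\kappa\in[0,\infty]$. Then, with $I_\kappa$ given by (2),*
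$$\varepsilon^{-1}(\check\theta-\theta_\varepsilon)\longrightarrow\mathcal N(0,I_\kappa^{-1})\quad\text{in law}.$$

By a *loss* we mean a bounded continuous function $\mathsf L:\mathbb R^q\to[0,\infty)$ whose sublevel sets are convex and symmetric.

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, every family of estimators $T_\varepsilon$ based on the sample and every loss satisfy*
$$\lim_{R\to\infty}\liminf_{\varepsilon\to0}\sup_{|\vartheta-\vartheta^\star|\le R\varepsilon}\mathbb E_\vartheta\,\mathsf L\big(\varepsilon^{-1}(T_\varepsilon-\theta)\big)\ge\int\mathsf L\,d\mathcal N(0,I_\kappa^{-1}).\tag{18}$$
*Equality holds for $\check\theta$. If $\kappa<\infty$, the sample is locally asymptotically normal (LAN) at $\vartheta^\star$, with scale $\varepsilon$ and information $\mathcal I+\kappa\mathsf e\mathsf e^\top$.*

*In setting (K), under A1, A3 and A4 and for arbitrary grids with $h\to0$, (18) holds with $I$ in place of $I_\kappa$. Equality then holds for $\hat\vartheta$.*

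**Remark 4.4.** In setting (K), $\mathcal I^{-1}\mathcal G$ is exactly the limit in [10, Theorem 4.2]. For an interior parameter, our assumptions follow from those of that theorem. Besides the sampling condition, we have dropped the pointwise bound on $L$, the third derivatives of $b$ and the growth conditions on derivatives. Unlike the estimator of [10], ours requires solving the deterministic Volterra equation.

**Remark 4.5.** We have $I_\kappa=I$ if and only if $j=0$ or $\kappa=\infty$. So when $j\ne0$, the precision available with known $\alpha$ can be reached exactly when $n\varepsilon^2\log^2n\to\infty$. The single estimator (17) is efficient in all regimes.

**Remark 4.6.** Theorems 4.2 and 4.3 treat $\varepsilon$ and $a$ as known, and the logarithm in $\kappa$ comes from this knowledge. We do not determine the bound for an unknown noise level. With $H=\mathrm{Id}$, the estimator (15) uses neither $\varepsilon$ nor $a$, and it still estimates $(\theta,\alpha)$ at rate $\varepsilon^{-1}$.

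### 4.2 Proofs of the statistical results

#### 4.2.1 Identifiability from the sampled path

**Lemma 4.7.** *Under A1, A2 and A4, the matrix $\mathcal I$ is invertible. There are $c,h_0>0$ such that*
$$\|(x^\vartheta-x^\star)^{(h)}\|_2\ge c|\vartheta-\vartheta^\star|$$
*for all $\vartheta\in\Xi$ and all grids with $h\le h_0$.*

*Proof.* In setting (K), invertibility is assumed. In setting (U), suppose that $S^\star w=0$ almost everywhere, with $w=(u,v)\in\mathbb R^q\times\mathbb R$. As $t\to0$ we have $\Lambda b^\star(t)=b(x_0,\theta^\star)\log t+O(1)$, while $\partial_\theta b(x^\star_t,\theta^\star)$ stays bounded. Hence $v=0$, and then $u=0$ because $I$ is invertible. So $\mathcal I$ is invertible.

Next suppose that $x^\vartheta=x^\star$. In setting (U) this path is not constant, so $b(x_0,\theta)\ne0$ by uniqueness. Comparing the expansions $x^\vartheta_t-x_0=K_{\alpha+1}(t)(b(x_0,\theta)+o(1))$ at $\vartheta$ and $\vartheta^\star$ gives $\alpha=\alpha^\star$. In both settings we now have $K*(b(x^\star,\theta)-b(x^\star,\theta^\star))=0$. Convolving with $L$ and using A4 gives $\theta=\theta^\star$.

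If the inequality fails, there are grids with $h_k\to0$ and points $\vartheta_k\ne\vartheta^\star$ such that
$$\|(x^{\vartheta_k}-x^\star)^{(h_k)}\|_2=o(|\vartheta_k-\vartheta^\star|).$$
By Lemma 6.1, every limit point $\vartheta$ of $(\vartheta_k)$ satisfies $x^\vartheta=x^\star$. Thus $\vartheta_k\to\vartheta^\star$. Along a subsequence, $(\vartheta_k-\vartheta^\star)/|\vartheta_k-\vartheta^\star|$ tends to a unit vector $w$, and Lemma 6.1(3) gives $\mathcal R_\star(S^\star w)=0$. Applying $\ell_\star$ yields $\mathcal Iw=0$, a contradiction. ∎

#### 4.2.2 Proof of Theorem 4.1

By Lemma 6.1, $\mathcal I(\cdot)$ is continuous. Shrink $\mathcal V$ so that $\mathcal I(\cdot)^{-1}$ is bounded on it. The variable $Y=\varepsilon^{-1}\|X-x^\star\|_\infty$ is bounded in every $L^p(\Omega)$, by Lemmas 6.1 and 6.2.

The definition of $\tilde\vartheta$ gives $\|(x^{\tilde\vartheta}-x^\star)^{(h)}\|_2\le2\|(X-x^\star)^{(h)}\|_2$. By Lemma 4.7, $|\tilde\vartheta-\vartheta^\star|\le C\varepsilon Y$. In particular $\tilde w=\varepsilon^{-1}(\tilde\vartheta-\vartheta_\varepsilon)$ is bounded in probability.

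Lemmas 6.1 and 6.2 now give, in the uniform norm,
$$\varepsilon^{-1}(X-x^{\tilde\vartheta})=U^\star-(\mathcal R_\star S^\star)\tilde w+o_P(1).$$
The paths $U^\star$ and $\mathcal R_\star S^\star$ are continuous and do not depend on $\varepsilon$. Since $h\to0$, the same expansion holds for $\varepsilon^{-1}(X-x^{\tilde\vartheta})^{(h)}$. No rate for $h$ is needed here. Proposition 3.1 then yields
$$\varepsilon^{-1}\ell_{\tilde\vartheta}\big((X-x^{\tilde\vartheta})^{(h)}\big)=\mathcal G-\mathcal I\tilde w+o_P(1).$$
The projection in (15) is inactive with probability tending to one. Therefore
$$\varepsilon^{-1}(\hat\vartheta-\vartheta_\varepsilon)=\tilde w+\mathcal I^{-1}(\mathcal G-\mathcal I\tilde w)+o_P(1)=\mathcal I^{-1}\mathcal G+o_P(1).$$

It remains to bound the moments. On $\{\tilde\vartheta\in\mathcal V\}$, Proposition 3.1(1) and Lemma 6.1 give
$$|\hat\vartheta-\vartheta^\star|\le|\tilde\vartheta-\vartheta^\star|+C\|X-x^{\tilde\vartheta}\|_\infty\le C\varepsilon Y.$$
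Off this event $\varepsilon Y\ge c>0$, so the same bound holds because $\Xi$ is bounded. Uniform integrability gives convergence in every $L^p(\Omega)$. ∎

#### 4.2.3 The quadratic statistic

We work under the assumptions of Theorem 4.2. The variable $|U^\vartheta|_\vartheta^2$ is chi-square with $N$ degrees of freedom. Put
$$\xi_\vartheta=\frac{|U^\vartheta|_\vartheta^2-N}{\sqrt{2N}},\qquad\zeta_\star=\Sigma_\star^{-1/2}\mathbf U^\star,\qquad\mu=\Sigma_\star^{-1/2}\big(\mathcal R_\star S^\star(t_i)\big)_{i\le n}\in\mathbb R^{N\times(q+1)}.$$

**Lemma 4.8.**

1. *We have $\mu^\top\zeta_\star\to\mathcal G$ in $L^2(\Omega)$ and $\mu^\top\mu\to\mathcal I$. The pair $(\mathcal G,\xi_\star)$ converges in law to $\mathcal N(0,\mathcal I)\otimes\mathcal N(0,1)$.*
2. *Suppose that $\vartheta$ is deterministic and $\rho=\sqrt n\,|\vartheta-\vartheta^\star|\to0$. Then $d_{TV}(\mathbf U^\vartheta,h^{\alpha-\alpha^\star}\mathbf U^\star)\to0$ and $\mathbb E|\xi_\vartheta-\xi_\star|\to0$.*

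*Proof.* By A3 and (4), $\mathbb E[U^\star_t\mathcal G^\top]=\mathcal R_\star S^\star(t)$. Hence $\mu^\top\zeta_\star=\mathbb E[\mathcal G\mid\mathbf U^\star]$. The variable $\ell_\star((U^\star)^{(h)})$ is a function of $\mathbf U^\star$, and it tends to $\mathcal G$ in $L^2(\Omega)$ by Proposition 3.1 and dominated convergence. The conditional expectation is at least as close to $\mathcal G$. This gives the first two limits.

Let $P$ be the orthogonal projection onto the range of $\mu$, which has dimension at most $q+1$. The chi-square variable $|\zeta_\star-P\zeta_\star|^2$ is independent of $\mu^\top\zeta_\star$ and differs from $|\zeta_\star|^2$ by $O_P(1)$. The central limit theorem completes the proof of point 1.

For point 2, let $\zeta'=h^{\alpha^\star-\alpha}\Sigma_\star^{-1/2}\mathbf U^\vartheta$ and $D=\zeta'-\zeta_\star$. By (9) with $\varepsilon=0$, $\mathbb E|D|^2\le C\rho^2$. The covariance $Q$ of $\zeta'$ satisfies
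$$Q-\mathrm{Id}=\mathbb E[D\zeta_\star^\top]+\mathbb E[\zeta_\star D^\top]+\mathbb E[DD^\top].$$
By Bessel's inequality, the first two matrices have Hilbert–Schmidt norm at most $(\mathbb E|D|^2)^{1/2}$. The third has norm at most $\mathbb E|D|^2$. The eigenvalues $q_k$ of $Q$ thus satisfy $\sum_k(q_k-1)^2\le C\rho^2$.

The relative entropy of $\mathcal N(0,Q)$ with respect to $\mathcal N(0,\mathrm{Id})$ is $\frac12\sum_k(q_k-1-\log q_k)=O(\rho^2)$. Pinsker's inequality gives the total variation limit. Finally $|U^\vartheta|_\vartheta^2=\zeta'^\top Q^{-1}\zeta'$, and
$$\mathbb E\big|\zeta'^\top Q^{-1}\zeta'-|\zeta_\star|^2\big|\le\sum_k|q_k-1|+\mathbb E\big||\zeta'|^2-|\zeta_\star|^2\big|\le C\rho\sqrt N.\qquad∎$$

#### 4.2.4 Proof of Theorem 4.2

First let $\vartheta=\vartheta^\star+O(\varepsilon)$ be deterministic. Put $\delta=\alpha_\varepsilon-\alpha$ and $y=\varepsilon^{-1}(x^{\vartheta_\varepsilon}-x^\vartheta)$, so that $\varepsilon^{-1}(X-x^\vartheta)=V^{\varepsilon,\vartheta_\varepsilon}+y$.

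By Lemma 6.1(3) and (8), $|y|_\vartheta=O(1)$. Also $|h^{-\delta}-1|\le|\delta\log h|\,h^{-|\delta|}=O(\varepsilon\sqrt n)$. Hence (9) gives
$$h^{-\delta}\varepsilon^{-1}|X-x^\vartheta|_\vartheta=|U^\vartheta+y|_\vartheta+O_P(\varepsilon\sqrt n).$$
The cross term in $|U^\vartheta+y|^2_\vartheta$ is a centered Gaussian variable with bounded variance. So $|U^\vartheta+y|_\vartheta^2=N+\sqrt{2N}\,\xi_\vartheta+O_P(1)$, and
$$\log\frac{|X-x^\vartheta|_\vartheta}{\varepsilon\sqrt N}=(\alpha_\varepsilon-\alpha)\log h+\frac{\xi_\vartheta}{\sqrt{2N}}+O_P\Big(\varepsilon+\frac1n\Big).$$

By Theorem 4.1, $\vartheta^\circ=\vartheta^\star+O_P(\varepsilon)$. For each $R$, the number of points of $\varepsilon\mathbb Z^{q+1}$ within $R\varepsilon$ of $\vartheta^\star$ is bounded independently of $\varepsilon$. A union bound therefore shows that the last expansion holds at $\vartheta^\circ$, and that $\xi_{\vartheta^\circ}=O_P(1)$. By (16),
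$$\varepsilon^{-1}(\bar\alpha-\alpha_\varepsilon)=-\kappa_\varepsilon^{-1/2}\big(\xi_{\vartheta^\circ}+O_P(n^{-1/2})\big)+O_P(1/|\log h|).\tag{19}$$

Write $Q_\varepsilon=(\mathcal I(\hat\vartheta)+\kappa_\varepsilon\mathsf e\mathsf e^\top)^{-1}$. From (17) and Theorem 4.1,
$$\varepsilon^{-1}(\check\vartheta-\vartheta_\varepsilon)=Q_\varepsilon\big(\mathcal G+o_P(1)\big)+\kappa_\varepsilon Q_\varepsilon\mathsf e\;\varepsilon^{-1}(\bar\alpha-\alpha_\varepsilon).$$

Suppose that $\kappa<\infty$. Then $\varepsilon\sqrt n\to0$, so Lemma 4.8(2) and the same union bound give $\xi_{\vartheta^\circ}=\xi_\star+o_P(1)$. By (19),
$$\varepsilon^{-1}(\check\vartheta-\vartheta_\varepsilon)=(\mathcal I+\kappa\mathsf e\mathsf e^\top)^{-1}(\mathcal G-\sqrt\kappa\,\xi_\star\mathsf e)+o_P(1).$$
By Lemma 4.8(1), the limit law is $\mathcal N(0,(\mathcal I+\kappa\mathsf e\mathsf e^\top)^{-1})$. The upper left block of this covariance is $I_\kappa^{-1}$, by the Schur complement formula.

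Suppose that $\kappa=\infty$. Then (19) is $o_P(1)$. Moreover
$$\kappa_\varepsilon Q_\varepsilon\mathsf e=\frac{\kappa_\varepsilon\,\mathcal I(\hat\vartheta)^{-1}\mathsf e}{1+\kappa_\varepsilon\,\mathsf e^\top\mathcal I(\hat\vartheta)^{-1}\mathsf e}=O_P(1),$$
and block inversion shows that $Q_\varepsilon\to\operatorname{diag}(I^{-1},0)$ in probability. The first $q$ coordinates of $\mathcal G$ have covariance $I$, so the limit law for $\theta$ is $\mathcal N(0,I^{-1})$. ∎

#### 4.2.5 Proof of Theorem 4.3

We use the Hájek–Le Cam minimax theorem [17, Theorem 3.11.5]. Suppose that experiments indexed by $w\in\mathbb R^k$ are LAN with invertible information $\mathcal J$. Then, for any linear map $\Pi$, any statistics $T'_\varepsilon$ and any loss,
$$\sup_{E\text{ finite}}\ \liminf_{\varepsilon\to0}\ \max_{w\in E}\mathbb E_w\,\mathsf L(T'_\varepsilon-\Pi w)\ge\int\mathsf L\,d\mathcal N(0,\Pi\mathcal J^{-1}\Pi^\top).$$

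*The case $\kappa<\infty$.* Here $n\varepsilon^2\log(1/\varepsilon)\to0$. Indeed, this quantity is at most $\varepsilon\log(1/\varepsilon)$ when $n\le1/\varepsilon$, and at most $C/\log(1/\varepsilon)$ otherwise.

Observing the sample is equivalent to observing $Z=\varepsilon^{-1}\Sigma_\star^{-1/2}(\mathbf X-\mathbf x^\star)$. Fix $w=(u,v)\in\mathbb R^q\times\mathbb R$, and let $P_w$ be the law of $Z$ under $\vartheta=\vartheta^\star+\varepsilon w$. By Lemma 6.1(3) and (8),
$$Z=\mu w+o(1)+\Sigma_\star^{-1/2}\mathbf V^{\varepsilon,\vartheta},$$
where $o(1)$ is a deterministic vector whose Euclidean norm tends to zero. Put $s=\varepsilon v\log h=-v\sqrt{\kappa_\varepsilon/(2N)}$, which tends to zero. Theorem 3.2, Lemma 4.8(2) and (12) show that $P_w$ is within $o(1)$ in total variation of
$$P'_w=\mathcal N(\mu w,e^{2s}\mathrm{Id}).$$

The vector $\zeta_\star$ has law $P_0'$. Expanding the exponential and using Lemma 4.8(1), we get
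$$\begin{aligned}\log\frac{dP'_w}{dP'_0}(\zeta_\star)&=-Ns+\tfrac12(1-e^{-2s})|\zeta_\star|^2+e^{-2s}\big(w^\top\mu^\top\zeta_\star-\tfrac12|\mu w|^2\big)\\&=w^\top\big(\mu^\top\zeta_\star-\sqrt\kappa\,\xi_\star\mathsf e\big)-\tfrac12w^\top(\mathcal I+\kappa\mathsf e\mathsf e^\top)w+o_P(1).\end{aligned}$$
By the same lemma, $\mu^\top\zeta_\star-\sqrt\kappa\,\xi_\star\mathsf e$ tends in law to $\mathcal N(0,\mathcal I+\kappa\mathsf e\mathsf e^\top)$. So $(P'_w)$ is LAN with this information.

Let $p_0,p_w,p_0',p'_w$ be densities for a common dominating measure. The total variation estimates give $p_0/p_0'\to1$ and $(p_w-p'_w)/p_0'\to0$ in $L^1(P_0')$. The same LAN expansion therefore holds for $(P_w)$. The minimax theorem with $\Pi w=u$ gives (18).

*The case $\kappa=\infty$, and setting (K).* It suffices to prove the bound when the kernel is fixed at its true value and the whole path is observed. Compose both $a$ and $b(\cdot,\theta)$ with the projection $\pi$ of Section 3.3. This changes the laws by $O(\varepsilon)$ in total variation, which does not affect (18).

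Let $X$ be the truncated solution at $\theta^\star$. For $u\in\mathbb R^q$, set
$$v^u_t=\varepsilon^{-1}a^\top(aa^\top)^{-1}(X_t)\big(b(X_t,\theta^\star+\varepsilon u)-b(X_t,\theta^\star)\big).$$
This process is bounded uniformly in $\varepsilon$. It converges in $L^2(\Omega\times[0,T])$ to $(a^\star_t)^\top H(x^\star_t)\partial_\theta b(x^\star_t,\theta^\star)u$. The probability measures with densities
$$\exp\Big(\int_0^T(v^u_t)^\top dB_t-\tfrac12\|v^u\|_2^2\Big)$$
are therefore LAN with information $I$. By Girsanov's theorem, under the measure indexed by $u$ the process $X$ has the law of the truncated solution at $\theta^\star+\varepsilon u$. The minimax theorem gives (18) with $I$.

*Equality.* Theorems 4.1 and 4.2 hold along every deterministic family $\vartheta_\varepsilon=\vartheta^\star+O(\varepsilon)$. Applying them to a family that attains the supremum in (18) up to $o(1)$ gives equality for the stated estimators. ∎

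## 5 An explicit example

Take $d=r=1$, $a=1$, $b(x,\theta)=\theta$, $K=K_\alpha$ and $\theta^\star\ne0$. Put $c_T=\log T-1-\Gamma'(1)$. Then
$$I=T,\qquad j=\theta^\star Tc_T,\qquad m=(\theta^\star)^2T(1+c_T^2),$$
and the optimal variance with unknown $\alpha$ is
$$I_\kappa^{-1}=\frac1T\left(1+\frac{(\theta^\star)^2T\,c_T^2}{(\theta^\star)^2T+\kappa}\right).$$
For $T=10$, ignorance of $\alpha$ multiplies the variance by about $4.5$ when $\kappa=0$. The factor decreases to $1$ as $\kappa\to\infty$.

The same example shows that the condition $h\to0$ cannot be dropped. With known $\alpha$ and a fixed grid, the model is a Gaussian shift with information $\varepsilon^{-2}\operatorname{Var}(\mathbb E[B_T\mid\mathbf U])$. Every nonzero linear combination of the functions $K_\alpha(t_i-\cdot)\mathbf 1_{[0,t_i)}$ is unbounded, so none equals the constant $1$. The information is therefore strictly smaller than $\varepsilon^{-2}T$.

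## 6 Appendix

We use the singular Gronwall inequality [19]. For nonnegative integrable $f,g$ on $[0,T]$ and $\beta>0$,
$$f\le g+cK_\beta*f\quad\Longrightarrow\quad f\le g+CK_\beta*g,\tag{20}$$
with $C$ locally uniform in $\beta$. In this section a prime marks a quantity evaluated at $\vartheta'$.

**Lemma 6.1.** *Assume A1.*

1. *The map $\vartheta\mapsto x^\vartheta$ is continuous from $\Xi$ to $C([0,T])$. The paths $x^\vartheta$ and $b^\vartheta$ are absolutely continuous, with derivatives bounded by $Ct^{\alpha-1}$.*
2. *The map $\vartheta\mapsto S^\vartheta$ is continuous from $\mathcal V$ to $L^2$.*
3. *For $\vartheta,\vartheta'\in\mathcal V$,*
$$x^{\vartheta'}-x^\vartheta=\mathcal R_\vartheta\big(S^\vartheta(\vartheta'-\vartheta)+\rho\big),$$
*where $\|\rho\|_2/|\vartheta'-\vartheta|$ is bounded and tends to zero uniformly as $|\vartheta'-\vartheta|\to0$. In particular $\|x^{\vartheta'}-x^\vartheta\|_\infty\le C|\vartheta'-\vartheta|$.*

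*Proof.* By (20), the paths $x^\vartheta$ are uniformly bounded, and
$$\|x'-x\|_\infty\le C\|K'-K\|_1+C\|b(x,\theta')-b(x,\theta)\|_\infty.$$
This gives continuity. For $t+\eta\le T$,
$$x_{t+\eta}-x_t=\int_0^\eta K(t+\eta-s)b^\vartheta_s\,ds+\int_0^tK(t-s)(b^\vartheta_{s+\eta}-b^\vartheta_s)\,ds.$$
The first term is at most $C\eta t^{\alpha-1}$, so (20) gives $|x_{t+\eta}-x_t|\le C\eta t^{\alpha-1}$. Since $x$ is continuous at $0$ and $b$ is Lipschitz, point 1 follows.

For point 2, only $\Lambda b^\vartheta$ needs an argument. Replace $\lambda$ by a $C^1$ function $\lambda_1$ in the definition of $\Lambda$. The result is $\lambda_1(0)b^\vartheta+\dot\lambda_1*b^\vartheta$, which is continuous in $\vartheta$. By point 1 and Young's inequality, the error in $L^2$ is at most $C\|\lambda-\lambda_1\|_2$, uniformly in $\vartheta$. This error can be made arbitrarily small.

For point 3 in setting (U), let $\delta=\alpha'-\alpha$, so that $|\delta|<1/4$. The semigroup property gives
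$$K_{\alpha'}*b^{\vartheta'}=K_\alpha*\big(K_{1+\delta}\,b^{\vartheta'}_0+K_{1+\delta}*\dot b^{\vartheta'}\big).$$
By Taylor's formula, $\|K_{1+\delta}-1-\delta\lambda\|_2\le C\delta^2$. Hence
$$x'-x=K*\big(b^{\vartheta'}-b^\vartheta+\delta\Lambda b^{\vartheta'}+\rho_1\big),\qquad\|\rho_1\|_2\le C\delta^2.$$
In setting (K) the same identity holds with $\delta=0$. By (20), $\|x'-x\|_\infty\le C|\vartheta'-\vartheta|$. Consequently, uniformly in time,
$$b^{\vartheta'}-b^\vartheta=A^\vartheta(x'-x)+\partial_\theta b(x,\theta)(\theta'-\theta)+O(|\vartheta'-\vartheta|^2).$$
Substitute this into the previous identity, and use the uniform continuity of $\vartheta\mapsto\Lambda b^\vartheta$ on $\mathcal V$ given by point 2. ∎

For an Itô process $dM=f_s\,ds+F_s\,dB_s$, define
$$[M]_p=\sup_{s\le T}\big(\|f_s\|_{L^p(\Omega)}+\|F_s\|_{L^p(\Omega)}\big).$$
We have $V^{\varepsilon,\vartheta}=K*dM^{\varepsilon,\vartheta}$, where
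$$dM^{\varepsilon,\vartheta}=\varepsilon^{-1}\big(b(X^{\varepsilon,\vartheta}_s,\theta)-b^\vartheta_s\big)ds+a(X^{\varepsilon,\vartheta}_s)\,dB_s,\qquad dM^{0,\vartheta}=A^\vartheta_sU^\vartheta_s\,ds+a^\vartheta_s\,dB_s.$$
The next lemma is a version of standard small noise estimates (compare [5, 9]) that is uniform in time and in the parameter.

**Lemma 6.2.** *Assume A1. For $p\ge2$, $\varepsilon\in[0,1]$ and $\vartheta,\vartheta'\in\mathcal V$,*
$$\big(\mathbb E\|V^{\varepsilon,\vartheta}\|_\infty^p\big)^{1/p}+[M^{\varepsilon,\vartheta}]_p\le C_p,$$
$$\big(\mathbb E\|V^{\varepsilon,\vartheta'}-U^\vartheta\|_\infty^p\big)^{1/p}+[M^{\varepsilon,\vartheta'}-M^{0,\vartheta}]_p\le C_p(\varepsilon+|\vartheta'-\vartheta|).$$

*Proof.* It is enough to treat large $p$. For $k\in L^2$, the Burkholder–Davis–Gundy and Minkowski inequalities give
$$\|k*dM(t)\|_{L^p(\Omega)}^2\le C_p\int_0^tk(t-s)^2\big(\|f_s\|^2_{L^p(\Omega)}+\|F_s\|^2_{L^p(\Omega)}\big)\,ds.\tag{21}$$
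Suppose that $|k(u)|+u|\dot k(u)|\le Cu^{\beta-1}$ for some $\beta\in(1/2,1)$. The same inequalities bound the $L^p(\Omega)$ norm of an increment of $k*dM$ over $[s,t]$ by $C_p|t-s|^{\beta-1/2}[M]_p$. For large $p$, Kolmogorov's criterion then gives
$$\big(\mathbb E\|k*dM\|_\infty^p\big)^{1/p}\le C_p[M]_p.\tag{22}$$
This applies to $k=K$. In setting (U) it also applies to $k=(K_{\alpha'}-K_\alpha)/(\alpha'-\alpha)$, with any $\beta\in(1/2,\alpha_-)$.

The coefficients of $M^{\varepsilon,\vartheta}$ are bounded by $C(1+|V^{\varepsilon,\vartheta}|)$. So (21), and (20) with $\beta=2\alpha-1$, bound $\sup_t\|V^{\varepsilon,\vartheta}_t\|_{L^p(\Omega)}$. This bounds $[M^{\varepsilon,\vartheta}]_p$, and (22) gives the first claim.

For the second claim, write $V'=V^{\varepsilon,\vartheta'}$, $M'=M^{\varepsilon,\vartheta'}$ and $M=M^{0,\vartheta}$. For $x$ in a compact set and all $y$,
$$|b(x+y,\theta')-b(x,\theta')-\partial_xb(x,\theta')y|\le C|y|^2.$$
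This follows from Taylor's formula when $|y|\le1$, and from the Lipschitz property when $|y|>1$. Together with Lemma 6.1, it shows that the coefficients of $M'-M$ are bounded by
$$C|V'-U|+C(\varepsilon+|\vartheta'-\vartheta|)(1+|V'|^2).$$
Now $V'-U=(K'-K)*dM'+K*d(M'-M)$. By (21), (20) and the first claim,
$$\sup_t\|V'_t-U_t\|_{L^p(\Omega)}\le C_p(\varepsilon+|\vartheta'-\vartheta|).$$
This bounds $[M'-M]_p$, and (22) completes the proof. ∎
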